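# The generalized trust region subproblem with $m$ constraints and its $(m-1)$-dimensional Lagrangian dual

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a quadratic function on $\mathbb R^n$ subject to $m$ interval bounded quadratic constraints, with no convexity assumptions. For $m=1$, Pong and Wolkowicz proved, under a constraint qualification and dual feasibility, that one Lagrange multiplier closes the duality gap. This is false for $m\ge2$. We extend their strong duality theorem to every $m$ by taking as dual variable a compact *set* of multipliers of dimension at most $m-1$, along which the primal variable must vary continuously. Suppose that the problem is feasible and that its $\ell_1$ penalty function is bounded below for some weight. Then this dual has no gap exactly when the optimal value is continuous under relaxation of the bounds. It has no gap and is attained exactly when the problem is calm. In the calm case, a feasible point is globally optimal if, and only if, the nonnegative eigenspaces of the homogenized Lagrangian along such a set have codimension at most $m-1$ and cover $\mathbb R^{n+1}$. Both bounds $m-1$ are sharp. Finally, for feasible problems with $m\ge2$ that satisfy a coercivity condition, we certify every strict lower bound by a continuous family of flats, each carrying one multiplier. The family has at most $2m-3$ parameters, whatever the value of $n$, and $m-1$ parameters can be necessary.

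## 1 Introduction

We consider the *generalized trust region subproblem with $m$ interval bounded constraints*:

$$
(\mathrm{GTRS}_m)\qquad
\begin{aligned}
p^*:=\inf\quad & q_0(x):=x^TAx-2a^Tx\\
\text{s.t.}\quad & \ell_i\le q_i(x):=x^TB_ix-2b_i^Tx\le u_i,\quad i=1,\dots,m.
\end{aligned}
\tag{1.1}
$$

Here $m,n\ge1$, the matrices $A,B_i$ are real symmetric of order $n$, and $a,b_i\in\mathbb R^n$. We allow $\ell_i=u_i$, $\ell_i=-\infty$ and $u_i=+\infty$. Thus (1.1) is an arbitrary quadratically constrained quadratic program, in which a two-sided constraint is counted once.

The case $m=1$ is well understood. Following Moré [19] and Stern and Wolkowicz [23], Pong and Wolkowicz [21, Theorems 2.2 and 2.3] proved strong duality and characterized global optimality by the KKT conditions with a positive semidefinite Hessian. Their main hypotheses are a relative interior constraint qualification and dual feasibility. Wang and Xia [26] completed this theory with an $S$-lemma with interval bounds; see also [25, 27].

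For $m\ge2$ the Lagrangian dual can have a gap, even for two ellipsoidal constraints (the Celis–Dennis–Tapia problem). Much subsequent work decides when the gap vanishes, either for a given instance [3, 13] or for a class of constraints [4, 20]. When it does not vanish, Yuan [28] showed for two ellipsoids that the Hessian of the Lagrangian at a global minimizer can be taken to have at most one negative eigenvalue. Bomze and Overton [9] gave necessary conditions and sufficient conditions based on copositivity. For fixed $m$ and with an ellipsoidal constraint, Bienstock [6] solves the problem to prescribed accuracy in polynomial time, by methods that do not rest on duality.

The work closest to ours is topological. Agrachev [1] and Agrachev and Lerario [2] compute the homology of the solution set of a homogeneous quadratic system by a spectral sequence built from the inertia of its linear combinations. In particular, they obtain a homological criterion for emptiness. Blekherman and Dunbar [7] make this criterion explicit for three forms. Continuous maps from multipliers to primal points appear in Aubin's minimax theory of decision rules [5], which is based on Fan's inequality [14]. They were recently used in [11] to obtain sufficient conditions for hidden convexity.

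In this paper we ask how large a set of multipliers must be in order to close the gap of (1.1). We define a dual problem $\mathrm D_k$ whose variable is a set of multipliers of dimension at most $k$, so that $\mathrm D_0$ is the Lagrangian dual. We prove the following.

1. With no assumptions, the value of $\mathrm D_{m-1}$ is the supremum of the $\ell_1$ penalty bounds. Each finite penalty bound is attained by an explicit set of multipliers (Theorem 2.1).
2. If (1.1) is feasible and some penalty bound is finite, we obtain necessary and sufficient conditions for a zero gap and for strong duality (Theorem 2.2). If the problem is also calm, we characterize its global minimizers (Theorem 2.3). For $m=1$ this gives the theorems of [21].
3. For each $m\ge2$, the dual $\mathrm D_{m-2}$ has a gap on a strictly feasible intersection of $m$ balls (Proposition 2.3).
4. If $m\ge2$ and (1.1) is feasible and satisfies a coercivity condition, every $t<p^*$ has a certificate with at most $2m-3$ parameters (Theorem 3.1).

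The hypotheses of 2 and 4 all hold, for example, for any quadratic objective over a strictly feasible intersection of $m\ge 2$ ellipsoids. For $k\ge1$ the problem $\mathrm D_k$ is not a convex program, and we make no algorithmic claims.

### 1.1 Outline

Section 1.2 fixes notation and lists the standard facts that we use. Section 2.1 contains the duality and optimality theorems. Section 2.2 treats one and two constraints and proves sharpness. The certificates are constructed in Sect. 3, and Sect. 4 concludes. The main lemma is proved in the Appendix.

### 1.2 Notation

We write $\mathcal S^N$ for the real symmetric matrices of order $N$. For $M\in\mathcal S^N$, let $M=M_+-M_-$ be the spectral decomposition into positive and negative parts. Both parts are continuous semialgebraic functions of $M$. The *index* $\operatorname{ind}M$ is the number of negative eigenvalues. The *nonnegative eigenspace* $E(M):=\operatorname{Null}(M_-)$ has codimension $\operatorname{ind}M$. A *flat* is an affine subspace.

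The line spanned by $z\ne0$ is $[z]\in\mathbb{RP}^{N-1}$. Homology and cohomology have coefficients in $\mathbb Z/2$. We write $\alpha$ for the first Stiefel–Whitney class of the tautological line bundle on a projective space, and also for its pullback to subsets of $\mathbb R^m\times\mathbb{RP}^{N-1}$. On $\mathbb{RP}^{N-1}$ we have $\alpha^{N-1}\ne0$ and $\alpha^N=0$. We use the following facts from [15, 18].

- **(T1)** If $K(\lambda)$ is a continuous matrix function, then the map $(\lambda,[z])\mapsto[K(\lambda)z]$, where defined, pulls $\alpha$ back to $\alpha$. Indeed, it identifies the tautological bundles.
- **(T2)** Let $X$ be a compact metric space and let $f:X\to\mathbb{RP}^{N-1}$ be continuous with $f^*\alpha^{N-1}\ne0$. Then every continuous $s:X\to\mathbb R^N$ satisfies $s(p)\in f(p)$ for some $p$. Otherwise the bundle with fibres $\mathbb R^N/f(p)$, whose top Stiefel–Whitney class is $f^*\alpha^{N-1}$, would have a nowhere zero section.
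- **(T3)** (Leray–Hirsch) If $V\subseteq O\times\mathbb R^N$ is a subbundle of rank $k$ and $O'\subseteq O$ is open, then $H^*(\mathbb PV,\mathbb PV|_{O'})=\bigoplus_{i<k}H^*(O,O')\,\alpha^i$.

We also use three facts about semialgebraic sets [8]. If $S\neq\emptyset$, then $\dim(\operatorname{cl}S\setminus S)<\dim S$. The dimension of the domain of a semialgebraic map is at least that of its image, and exceeds it by at most the largest dimension of a fibre. A compact semialgebraic set has a triangulation in which finitely many given closed semialgebraic subsets are subcomplexes.

## 2 Properties of $\mathrm{GTRS}_m$

### 2.1 Duality and optimality conditions

As in [21], each constraint has one signed multiplier. Put

$$
\Lambda:=\{\lambda\in\mathbb R^m:\ \lambda_i\le0\text{ if }\ell_i=-\infty,\ \ \lambda_i\ge0\text{ if }u_i=+\infty\},\qquad \Lambda_R:=\Lambda\cap[-R,R]^m .
$$

For $\lambda\in\Lambda$, with the convention $0\cdot\infty=0$, the Lagrangian is

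$$
L(x,\lambda):=q_0(x)-\sum_i\lambda_iq_i(x)+\rho(\lambda),\qquad \rho(\lambda):=\sum_i\big(\ell_i(\lambda_i)_+-u_i(\lambda_i)_-\big).
$$

The function $\rho$ is concave and piecewise linear. Let $H(\lambda):=A-\sum_i\lambda_iB_i$ and $g(\lambda):=a-\sum_i\lambda_ib_i$. The homogenized Lagrangian at level $t$ is

$$
M_t(\lambda):=\begin{bmatrix}\rho(\lambda)-t&-g(\lambda)^T\\-g(\lambda)&H(\lambda)\end{bmatrix},\qquad
\begin{bmatrix}1\\x\end{bmatrix}^TM_t(\lambda)\begin{bmatrix}1\\x\end{bmatrix}=L(x,\lambda)-t .
\tag{2.1}
$$

We abbreviate $E_t(\lambda):=E(M_t(\lambda))$.

For a nonempty compact set $P\subseteq\Lambda$, define the dual functional

$$
\theta(P):=\inf\Big\{\max_{\lambda\in P}L(x(\lambda),\lambda):\ x(\cdot):P\to\mathbb R^n\text{ continuous}\Big\}.
$$

The *$k$-dimensional Lagrangian dual* of (1.1) is

$$
(\mathrm D_k)\qquad d_k^*:=\sup\{\theta(P):\ \emptyset\ne P\subseteq\Lambda\text{ compact and semialgebraic},\ \dim P\le k\}.
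\tag{2.2}
$$

A semialgebraic set of dimension zero is finite, and every map on it is continuous. Hence $d_0^*=\sup_\lambda\inf_xL(x,\lambda)$ is the usual Lagrangian bound.

#### 2.1.1 Assumptions and properties

Let $\varphi(x):=\sum_i\operatorname{dist}(q_i(x),[\ell_i,u_i])$. For $R>0$ and $r\ge0$, define the *penalty bound* and the *value function*

$$
\pi_R:=\inf_x\{q_0(x)+R\varphi(x)\}=\inf_x\max_{\lambda\in\Lambda_R}L(x,\lambda),\qquad v(r):=\inf\{q_0(x):\varphi(x)\le r\}.
\tag{2.3}
$$

**Assumption 2.1**

1. Problem (1.1) is feasible.
2. $\pi_R>-\infty$ for some $R$.

Item 2 holds whenever $d_0^*>-\infty$. Under Assumption 2.1, $p^*$ is finite. The problem is *calm* if there is $K$ such that $v(r)\ge p^*-Kr$ for all small $r\ge0$. We call it *regular* if it satisfies the coercivity condition

$$
\text{for each }y\in\mathbb R^n\setminus\{0\}\text{ there is }\lambda\in\Lambda\text{ with }y^TH(\lambda)y>0.
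\tag{2.4}
$$

This holds if some $H(\lambda)$ is positive definite, which is the regular case of [21, Sect. 2.2.1]. In particular, it holds if one constraint defines an ellipsoid.

The next proposition collects standard facts on penalization; cf. [10].

**Proposition 2.1** *Suppose that Assumption 2.1 holds.*

(i) $\sup_R\pi_R=\lim_{r\downarrow0}v(r)$.

(ii) *$\pi_R=p^*$ for some $R$ if, and only if, the problem is calm.*

(iii) *If the problem is regular, then $p^*$ is attained and $\sup_R\pi_R=p^*$. If, moreover, the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at every global minimizer, then the problem is calm.*

*Regularity by itself implies Item 2 of Assumption 2.1.*

*Proof* We have $\pi_R=\inf_{r\ge0}\{v(r)+Rr\}$. This gives "$\le$" in (i) and "only if" in (ii). Fix $R_0$ with $\pi_{R_0}>-\infty$, and fix $r_0>0$. For $r\ge r_0$ and $R\ge R_0$,

$$
v(r)+Rr\ge\pi_{R_0}+(R-R_0)r_0 .
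$$

The right side exceeds $p^*=v(0)$ for large $R$. For such $R$,

$$
\pi_R=\inf_{0\le r\le r_0}\{v(r)+Rr\}\ge v(r_0).
$$

The remaining halves of (i) and (ii) follow.

Now assume (2.4). By compactness of the unit sphere, there are $R_0,\gamma>0$ with

$$
\max_{\lambda\in\Lambda_{R_0}}y^TH(\lambda)y\ge\gamma\|y\|^2\quad\text{for all }y.
\tag{2.5}
$$

Hence $q_0+R_0\varphi$ is coercive, which proves the last assertion. For $R\ge R_0$, let $x_R$ attain $\pi_R$. Since $\pi_R\le p^*$, the points $x_R$ are bounded and $\varphi(x_R)\to0$. Along some sequence $R\to\infty$ they converge to a feasible point $\bar x$, and $q_0(\bar x)\le\sup_R\pi_R\le p^*\le q_0(\bar x)$.

If MFCQ holds at $\bar x$, Robinson's error bound [22] says that, near $\bar x$, the distance to the feasible set is at most a constant multiple of $\varphi$. Since $q_0$ is locally Lipschitz, there is $K$ such that eventually $q_0(x_R)\ge p^*-K\varphi(x_R)$ along the sequence. Thus $\pi_R=p^*$ for some $R\ge K$. □

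#### 2.1.2 Weak duality

**Proposition 2.2** *If $P\subseteq\Lambda_R$ is nonempty and compact, then $\theta(P)\le\pi_R$. Hence*

$$
d_0^*\le d_1^*\le\dots\le d_m^*\le\sup_R\pi_R\le p^*.
$$

*Proof* Use constant maps $x(\cdot)$ in the definition of $\theta$, and apply (2.3). □

**Remark 2.1** For arbitrary continuous functions $q_i$, Fan's inequality gives $\theta(\Lambda_R)=\pi_R$; this is Aubin's observation [5, Chap. 8]. So dimension $m$ always reaches the penalty bound. In general it cannot be lowered. Consider $\min\{(\|x\|^2-1)^2:x=0\}$ in $\mathbb R^m$, for which $\pi_R=1$ when $R\ge2$. If $\dim P<m$, there are arbitrarily small $y\notin P$, and the maps $x(\lambda)=(\lambda-y)/\|\lambda-y\|$ show that $\theta(P)\le0$. For $m=1$, the theorem of [21] says that quadratic data save one dimension. We show next that they do so for every $m$.

#### 2.1.3 Strong duality and characterization of optimality

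We begin with the main lemma, which is proved in the Appendix. For $m=1$ it produces a positive semidefinite matrix, and so it contains Yuan's lemma [28]. For $m=2$ it contains the extension of that lemma to three forms in [12].

**Lemma 2.1** *Let $\Omega\subseteq\mathbb R^m$ be compact, convex and semialgebraic, with $0\in\Omega$. Let $N\ge2$, and let $M:\Omega\to\mathcal S^N$ be continuous and semialgebraic. Suppose that, for every $z\in\mathbb R^N$, the function $\lambda\mapsto z^TM(\lambda)z$ is concave and*

$$
\max_{\lambda\in\Omega}z^TM(\lambda)z\ge0 .
\tag{2.6}
$$

*Let $J$ be the set of points of $\Omega$ at which $\operatorname{ind}M(\cdot)$ is not locally constant. Put*

$$
P:=\{\lambda\in J\cup\{0\}:\operatorname{ind}M(\lambda)\le m-1\},\qquad
X:=\{(\lambda,[z]):\lambda\in P,\ z\in E(M(\lambda))\}.
\tag{2.7}
$$

*Then $P$ and $X$ are compact and semialgebraic, $\dim P\le m-1$, and $\alpha^{N-1}\ne0$ on $X$. In particular, $P\neq\emptyset$.*

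Let $P(t,R)$ denote the set $P$ in (2.7) for $M=M_t$ and $\Omega=\Lambda_R$. Its nonzero points satisfy $\det M_t(\lambda)=0$. They are multiparameter analogues of the generalized eigenvalues used in [21].

**Theorem 2.1** *Let $R>0$ be such that $t:=\pi_R>-\infty$, and let $P:=P(t,R)$. Then the following hold.*

(i) *$P$ is nonempty, compact and semialgebraic, $\dim P\le m-1$, and $\operatorname{ind}M_t\le m-1$ on $P$.*

(ii) *Every continuous $s:P\to\mathbb R^{n+1}$ satisfies $s(\lambda)\in E_t(\lambda)$ for some $\lambda\in P$. In particular, $\bigcup_{\lambda\in P}E_t(\lambda)=\mathbb R^{n+1}$.*

(iii) $\theta(P)=\pi_R$.

*Consequently, every instance of (1.1) satisfies $d_{m-1}^*=d_m^*=\sup_R\pi_R$.*

*Proof* By (2.1) and (2.3), inequality (2.6) holds for $M=M_t$, $\Omega=\Lambda_R$ and $z=(1,x)$. It extends to all $z$ by homogeneity and continuity. Lemma 2.1 therefore gives (i).

Apply (T2) to the projection $X\to\mathbb{RP}^n$. We obtain $(\lambda,[z])\in X$ with $s(\lambda)\in[z]\subseteq E_t(\lambda)$. This proves (ii); the covering is the case of constant $s$.

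For $s(\lambda)=(1,x(\lambda))$, part (ii) and (2.1) give $L(x(\lambda),\lambda)\ge t$ for some $\lambda\in P$. Hence $\theta(P)\ge\pi_R$. The rest follows from Proposition 2.2. □

**Theorem 2.2** *Suppose that Assumption 2.1 holds.*

(i) *$d_{m-1}^*=\lim_{r\downarrow0}v(r)$. Thus $d_{m-1}^*=p^*$ if, and only if, $v$ is continuous at $0$.*

(ii) *Strong duality holds, that is, $d_{m-1}^*=p^*$ and $d_{m-1}^*$ is attained, if, and only if, the problem is calm. In that case $P(p^*,R)$ is dual optimal for all large $R$.*

(iii) *If the problem is regular, then $d_{m-1}^*=p^*$. If, in addition, MFCQ holds at every global minimizer, then strong duality holds.*

*Proof* If $\theta(P)=p^*$ for some compact $P\subseteq\Lambda_R$, then $\pi_R=p^*$ by Proposition 2.2, so the problem is calm. All other claims follow by combining Theorem 2.1 with Proposition 2.1. □

We can now characterize optimality.

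**Theorem 2.3** *Suppose that Assumption 2.1 holds and that the problem is calm. Let $x^*$ be feasible and put $t:=q_0(x^*)$. Then $x^*$ is a global minimizer if, and only if, there is a compact semialgebraic set $P\subseteq\Lambda$ with*

$$
\dim P\le m-1,\qquad \operatorname{ind}M_t(\lambda)\le m-1\ \ (\lambda\in P),\qquad \bigcup_{\lambda\in P}E_t(\lambda)=\mathbb R^{n+1}.
\tag{2.8}
$$

*One can then take $P=P(t,R)$ for any large $R$. Every $P$ satisfying (2.8) contains a multiplier $\lambda^*$ with*

$$
\begin{aligned}
&H(\lambda^*)x^*=g(\lambda^*),\quad \operatorname{ind}H(\lambda^*)\le m-1, &&\text{(stationarity and inertia)}\\
&L(x^*,\lambda^*)=q_0(x^*). &&\text{(complementary slackness)}
\end{aligned}
\tag{2.9}
$$

*Proof* If $x^*$ is optimal, then $t=p^*=\pi_R$ for large $R$, and Theorem 2.1 gives (2.8).

Conversely, assume (2.8) and let $x$ be feasible. Then $(1,x)\in E_t(\lambda)$ for some $\lambda\in P$, so $q_0(x)\ge L(x,\lambda)\ge t$.

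Finally, choose $\lambda^*\in P$ with $z^*:=(1,x^*)\in E_t(\lambda^*)$. Then

$$
0\le z^{*T}M_t(\lambda^*)z^*=L(x^*,\lambda^*)-q_0(x^*)\le0 .
$$

A vector of the nonnegative eigenspace on which the form vanishes is a null vector. So $M_t(\lambda^*)z^*=0$, which gives stationarity. The index bound passes to the principal submatrix $H(\lambda^*)$. □

Sufficiency did not use calmness. For necessity, calmness cannot be weakened, because (2.8) with $P\subseteq\Lambda_R$ implies $\pi_R=p^*$.

### 2.2 Special cases and sharpness

#### 2.2.1 One and two constraints

**Corollary 2.1** (cf. [21, Theorems 2.2 and 2.3]) *Let $m=1$. Suppose that Assumption 2.1 holds, and that $\inf q_1<u_1$ and $\sup q_1>\ell_1$. Then $d_0^*=p^*$ and $d_0^*$ is attained. A feasible $x^*$ is optimal if, and only if, (2.9) holds for some $\lambda^*\in\Lambda$.*

*Proof* Fix $R$ with $t:=\pi_R>-\infty$. Inequality (2.6) for $M_t$ at $z=(0,y)$ shows that the problem with objective $q_0+\epsilon\|x\|^2$ is regular for $0<\epsilon\le1$. By Theorem 2.2(iii), there is $\lambda_\epsilon\in\Lambda$ with

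$$
L(x,\lambda_\epsilon)+\epsilon\|x\|^2\ge p^*-\epsilon\quad\text{for all }x .
$$

Evaluating at a point with $q_1<u_1$ and at a point with $q_1>\ell_1$ shows that $\lambda_\epsilon$ is bounded. A cluster point $\bar\lambda$ as $\epsilon\downarrow0$ satisfies $L(\cdot,\bar\lambda)\ge p^*$. Thus strong duality holds, the problem is calm, and Theorem 2.3 gives (2.9) at every minimizer. Conversely, (2.9) with $m=1$ says that $x^*$ minimizes the convex function $L(\cdot,\lambda^*)$, with value $q_0(x^*)$. □

The hypotheses of [21] imply those of Corollary 2.1. Dual feasibility gives Item 2 of our Assumption 2.1. Their constraint qualification places the mean of $q_1$ under some nondegenerate Gaussian distribution in $[\ell_1,u_1]$, and $q_1$ is nonconstant because $B_1\ne0$. Exactness of the semidefinite relaxation also follows, since its value lies between $d_0^*$ and $p^*$.

For two constraints, the only new certificate is a loop. For three homogeneous forms, the alternative between a definite combination and a loop already appears in [7, Proposition 3.4].

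**Corollary 2.2** *Let $m=2$, and adopt the hypotheses and notation of Theorem 2.3. Then $x^*$ is a global minimizer if, and only if, at least one of the following holds.*

(a) *$M_t(\lambda)\succeq0$ for some $\lambda\in\Lambda$.*

(b) *There is a closed curve $\lambda:[0,1]\to\Lambda$ along which $\operatorname{ind}M_t=1$, and a continuous unit eigenvector $e(\tau)$ for the negative eigenvalue of $M_t(\lambda(\tau))$ satisfies $e(1)=-e(0)$.*

*Proof* Clearly (a) is sufficient. Under (b), for each $z$ the function $e(\tau)^Tz$ has a zero. So the spaces $E_t(\lambda(\tau))=e(\tau)^\perp$ cover $\mathbb R^{n+1}$, and $x^*$ is optimal as in the proof of Theorem 2.3.

Conversely, let $x^*$ be optimal and suppose that (a) fails. For large $R$, the set $P=P(t,R)$ is homeomorphic to a finite graph, and $\operatorname{ind}M_t=1$ on it. If (b) failed too, a unit eigenvector for the negative eigenvalue could be chosen continuously on all of $P$. This contradicts Theorem 2.1(ii). □

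#### 2.2.2 Sharpness

Let $m\ge2$ and $n=m-1$. Let $b_1,\dots,b_m\in\mathbb R^n$ be unit vectors that span $\mathbb R^n$ and sum to zero. Consider

$$
\min\{-x^Tx:\ x^Tx-2b_i^Tx\le1,\ i=1,\dots,m\}.
\tag{2.10}
$$

The constraints are balls with $0$ in their interior. So the problem is regular, MFCQ holds at every feasible point, and Theorems 2.2 and 2.3 apply.

**Proposition 2.3** *The following hold for (2.10).*

(i) $d_0^*=\dots=d_{m-2}^*=-1<p^*=d_{m-1}^*$.

(ii) *If $F\ni0$ is a flat of codimension at most $m-2$, then $\inf_{x\in F}L(x,\lambda)\le-1$ for every $\lambda\in\Lambda$.*

*In particular, neither bound $m-1$ in (2.8) can be lowered, even if the other bound is dropped.*

*Proof* Averaging the constraints gives $\|x\|\le1$. Equality would force $b_i^Tx\ge0$ for all $i$, and hence $x=0$, which is absurd. The feasible set is compact, so $p^*>-1$.

Write $\mu:=-\lambda\ge0$, $\beta:=\sum_i\mu_i$ and $w(\lambda):=\sum_i\mu_ib_i$. Then

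$$
L(x,\lambda)=(\beta-1)\|x\|^2-2w(\lambda)^Tx-\beta .
$$

The choice $\mu_i=1/m$ gives $d_0^*\ge-1$. Let $P$ be feasible for $\mathrm D_{m-2}$ and let $\epsilon>0$. Since $w(P)$ has empty interior in $\mathbb R^{m-1}$, there is $y\notin w(P)$ with $\|y\|<\epsilon$. The continuous map $x(\lambda):=(w(\lambda)-y)/\|w(\lambda)-y\|$ satisfies

$$
L(x(\lambda),\lambda)=-1-2\|w(\lambda)-y\|-2y^Tx(\lambda)<-1+2\epsilon .
$$

Hence $\theta(P)\le-1$, which proves (i).

In (ii), the flat $F$ contains a line. If $\beta<1$, the infimum is $-\infty$. If $\beta\ge1$, it is at most $L(0,\lambda)=-\beta\le-1$.

Now let $t=p^*$. By (ii), any $E_t(\lambda)$ that contains $(1,0)$ has codimension at least $m-1$. Next, suppose that the spaces $E_t(\lambda)$, $\lambda\in P$, cover $\mathbb R^m$, where $P$ is compact and semialgebraic. By compactness, the spaces with $\beta\ge1$ all miss a fixed neighbourhood of $(1,0)$. Those with $\beta<1$ have dimension at most one. Since they cover an open subset of $\mathbb R^m$, we get $\dim P\ge m-1$. □

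**Example 2.1** Take $m=2$, $b_1=1$ and $b_2=-1$ in (2.10). Then $p^*=-(\sqrt2-1)^2$, while $d_0^*=-1$. For $t>-1$, consider the circle of multipliers

$$
\beta=\tfrac{1-t}2+\tfrac{1+t}2\cos2\pi\tau,\qquad w=\tfrac{1+t}2\sin2\pi\tau,\qquad 0\le\tau\le1 .
$$

Along it, $M_t=-(1+t)\,e(\tau)e(\tau)^T$ with $e(\tau)=(\cos\pi\tau,\sin\pi\tau)$, and $e(1)=-e(0)$. The circle lies in $\Lambda=\{|w|\le\beta\}$ exactly when $\sqrt2(1+t)\le1-t$, that is, when $t\le p^*$.

## 3 Certificates for $\mathrm{GTRS}_m$: sweeping by flats

The covering condition in (2.8) is a statement about all of $\mathbb R^{n+1}$. We now replace it with a degree condition in a dimension that is bounded in terms of $m$ alone.

**Definition 3.1** A *sweep of order $c$* consists of a compact $c$-dimensional manifold $\Sigma$ without boundary, not necessarily connected, and continuous maps

$$
\lambda:\Sigma\to\Lambda,\qquad T:\Sigma\to\mathbb R^{(c+1)\times(n+1)},\qquad \xi:\Sigma\to\mathbb{RP}^c,
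$$

where $\xi$ has degree $1$ modulo $2$. Its *flats* and its *value* are

$$
F_\sigma:=\Big\{x\in\mathbb R^n:\ T(\sigma)\begin{bmatrix}1\\x\end{bmatrix}\in\xi(\sigma)\Big\}
\qquad\text{and}\qquad
\inf_{\sigma\in\Sigma}\ \inf_{x\in F_\sigma}L(x,\lambda(\sigma)).
$$

Let $s_c^*$ be the supremum of the values of all sweeps of order at most $c$.

Each $F_\sigma$ is empty or has codimension at most $c$. The inner problem minimizes one quadratic on one flat, so it is solved by linear algebra. For $c=0$ every flat is $\mathbb R^n$, and $s_0^*=d_0^*$.

### 3.1 Weak duality

**Proposition 3.1** *The flats of any sweep cover $\mathbb R^n$. Hence $s_c^*\le p^*$.*

*Proof* The degree condition gives $\xi^*\alpha^c\ne0$. Given $x$, apply (T2) to $\xi$ and the map $\sigma\mapsto T(\sigma)(1,x)$. This yields $\sigma$ with $x\in F_\sigma$. If $x$ is feasible, then $q_0(x)\ge L(x,\lambda(\sigma))$, which is at least the value of the sweep. □

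### 3.2 Exactness with $2m-3$ parameters

**Theorem 3.1** *Let $m\ge2$, and suppose that (1.1) is feasible and regular. For every $t<p^*$ there is a sweep of order $\min\{2m-3,n\}$ with value at least $t$. Thus $s_{2m-3}^*=p^*$. On the other hand, $s_{m-2}^*<p^*$ for the instance (2.10).*

*Proof* The last statement follows from Propositions 3.1 and 2.3(ii), since some flat of the sweep contains $0$. For the first statement, put $N:=n+1$, $M:=M_t$ and $k:=\min\{2m-2,N\}$.

*Step 1: the multipliers.* By Proposition 2.1(iii), we can choose $R$ with $\pi_R>t$ and $R\ge R_0$, where $R_0$ is as in (2.5). Then $\max_{\lambda\in\Lambda_R}z^TM(\lambda)z>0$ for every $z\ne0$. Let $\delta>0$ be the minimum of this maximum over the unit sphere.

Apply Lemma 2.1 to $M-\delta I$ on $\Lambda_R$, and let $P$ and $X$ be the resulting sets. Then $\alpha^{N-1}\ne0$ on $X$, and $z^TM(\lambda)z>0$ on $X$. For $\lambda\in P$, the matrix $M(\lambda)$ has at most $m-1$ eigenvalues below $\delta$. Hence $\dim\operatorname{Null}(M(\lambda)_+)\le m-1$.

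*Step 2: a generic projection.* The semialgebraic set

$$
D:=\{(\lambda,[y]):\lambda\in P,\ M(\lambda)_+y=0\}
$$

has dimension at most $(m-1)+(m-2)=2m-3$. We claim that some $Z\in\mathbb R^{k\times N}$ of rank $k$ satisfies

$$
M(\lambda)_+y\ne0\quad\text{for all }\lambda\in P\text{ and }0\ne y\in\operatorname{Null}(Z).
\tag{3.1}
$$

If $k=N$, take $Z=I$. Otherwise $k=2m-2$. The triples $(\lambda,[y],Z)$ with $(\lambda,[y])\in D$ and $Zy=0$ then form a set of dimension at most $2m-3+k(N-1)<kN$. So almost every $Z$ works.

*Step 3: reduction to order $k$.* For $\kappa>0$, let $G(\lambda):=I+\kappa M(\lambda)_+\succ0$. Then

$$
GMG=M+2\kappa M_+^2+\kappa^2M_+^3 .
$$

By (3.1) and compactness, we can fix $\kappa$ so large that this matrix is positive definite on $\operatorname{Null}(Z)$ for all $\lambda\in P$.

Complete $Z$ by further rows $Z'$ to an invertible matrix. Use the coordinates

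$$
y_1:=ZG(\lambda)^{-1}z\in\mathbb R^k,\qquad y_2:=Z'G(\lambda)^{-1}z\in\mathbb R^{N-k}.
$$

In these coordinates the form $z^TM(\lambda)z$ has blocks $Q_{ij}(\lambda)$ that are continuous on $P$, with $Q_{22}(\lambda)\succ0$. Completing the square gives

$$
z^TM(\lambda)z=y_1^TS(\lambda)y_1+\eta^TQ_{22}(\lambda)\eta,
\tag{3.2}
$$

where $S:=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$ and $\eta:=y_2+Q_{22}^{-1}Q_{21}y_1$. The second term in (3.2) is absent when $k=N$.

*Step 4: the reduced family has a nonzero top class.* Let

$$
W:=\{(\lambda,[y])\in P\times\mathbb{RP}^{k-1}:\ y^TS(\lambda)y>0\}.
$$

By (3.2), $X$ is the union of its open subsets $X'=\{y_1^TSy_1>0\}$ and $X''=\{\eta\ne0\}$. Suppose that $\alpha^{k-1}=0$ on $W$. Applying (T1) to $(\lambda,[z])\mapsto(\lambda,[y_1])$ gives $\alpha^{k-1}=0$ on $X'$. Applying (T1) to $(\lambda,[z])\mapsto[\eta]\in\mathbb{RP}^{N-k-1}$ gives $\alpha^{N-k}=0$ on $X''$; this set is empty if $k=N$.

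These two classes therefore lift to $H^*(X,X')$ and $H^*(X,X'')$. Their product $\alpha^{N-1}$ lifts to $H^*(X,X'\cup X'')=0$, contrary to Step 1. So $\alpha^{k-1}\ne0$ on $W$.

*Step 5: the sweep.* Choose a class in $H_{k-1}(W)$ on which $\alpha^{k-1}$ takes the value $1$. By Thom's theorem [24], every homology class modulo $2$ is the image of the fundamental class of a compact manifold without boundary. We obtain such a manifold $\Sigma$ of dimension $k-1$ and a continuous map $(\lambda,\xi):\Sigma\to W$, where $\xi$ has degree $1$ modulo $2$.

Put $T(\sigma):=ZG(\lambda(\sigma))^{-1}$. If $x\in F_\sigma$ and $z=(1,x)$, then $y_1\in\xi(\sigma)$. Both terms in (3.2) are then nonnegative, and so $L(x,\lambda(\sigma))\ge t$. □

## 4 Conclusion

We have extended the strong duality theorem and the optimality conditions of [21] from one interval bounded quadratic constraint to $m$ of them. The single multiplier becomes an explicit set of dimension at most $m-1$. Positive semidefiniteness becomes a covering by nonnegative eigenspaces of codimension at most $m-1$. Under Assumption 2.1, calmness is necessary and sufficient for strong duality in this form, and neither bound $m-1$ can be improved.

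For feasible regular problems with $m\ge2$, the least order of sweep that is always exact lies between $m-1$ and $2m-3$. The two bounds agree for $m=2$. We have not determined the exact value for $m\ge3$.

## Appendix: Proof of Lemma 2.1

The set $\mathcal B$ below, its projection to projective space, and its fibrewise retraction onto positive eigenspaces are taken from [1, 2]. We use them to confine the class $\alpha^{N-1}$ to the set where the index jumps.

*Proof* The set $J$ is closed, because its complement in $\Omega$ is open by definition. With $\Omega_j:=\{\lambda\in\Omega:\operatorname{ind}M(\lambda)=j\}$, we have $J=\bigcup_j(\operatorname{cl}\Omega_j\setminus\Omega_j)$. So $J_0:=J\cup\{0\}$ is compact and semialgebraic, of dimension at most $m-1$. The index is lower semicontinuous, so the same holds for $P$. The set $X$ is cut out of $P\times\mathbb{RP}^{N-1}$ by the equation $M(\lambda)_-z=0$, so it is compact and semialgebraic.

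Let $Y:=\Omega\times\mathbb{RP}^{N-1}$. For $\mathcal A\subseteq Y$ and $U\subseteq\Omega$, write $\mathcal A_U$ for the part of $\mathcal A$ lying over $U$. For $\delta\ge0$, put

$$
C_\delta:=\{(\lambda,[z])\in Y:\ \operatorname{dist}(\lambda,J_0)\le\delta,\ z\in E(M(\lambda)+\delta I)\}.
$$

Fix $\delta>0$ and let $U:=\{\lambda\in\Omega:\operatorname{dist}(\lambda,J_0)<\delta\}$. The index is locally constant on the compact set $\Omega\setminus U$, so the negative eigenvalues of $M$ are bounded away from zero there. We can therefore choose $\epsilon\in(0,\delta)$ such that the relatively open set

$$
O:=\{\lambda\in\Omega:\ M(\lambda)+\epsilon I\text{ is nonsingular}\}
$$

satisfies $O\cup U=\Omega$. Define

$$
\mathcal B:=\{(\lambda,[z])\in Y:\ z^T(M(\lambda)+\epsilon I)z>0\}.
$$

*Step 1: $\alpha^{N-1}\ne0$ on $\mathcal B$.* By (2.6), each $[z]$ has a multiplier $\lambda$ with $(\lambda,[z])\in\mathcal B$. The same multiplier works on a neighbourhood of $[z]$. Combine finitely many such multipliers by a partition of unity. By concavity, the result is a continuous section of the projection $\mathcal B\to\mathbb{RP}^{N-1}$. Hence this projection induces an injective map in cohomology.

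*Step 2: $H^*(\mathcal B)\to H^*(\mathcal B_U)$ is injective.* Over $O$, the positive eigenspaces of $M(\lambda)+\epsilon I$ form a vector bundle $V$ of locally constant rank. Shrinking to zero the component of $z$ in the negative eigenspace gives a fibrewise deformation retraction of $\mathcal B_O$ onto $\mathbb PV$. Apply (T3) on each of the finitely many parts of $O$ where the rank is constant. It shows that the restriction

$$
H^*(Y_O,Y_{O\cap U})\to H^*(\mathcal B_O,\mathcal B_{O\cap U})
$$

is surjective. Since $O$ and $U$ are open and cover $\Omega$, excision shows that the left vertical arrow in the commutative diagram

$$
\begin{array}{ccccc}
H^*(Y,Y_U)&\longrightarrow&H^*(Y)&\longrightarrow&H^*(Y_U)\\
\downarrow&&\downarrow&&\downarrow\\
H^*(\mathcal B,\mathcal B_U)&\longrightarrow&H^*(\mathcal B)&\longrightarrow&H^*(\mathcal B_U)
\end{array}
$$

is surjective. The rows are exact. The upper right arrow is injective, because $\Omega$ is contractible and $0\in U$. So the upper left arrow is zero. By surjectivity, the lower left arrow is zero too, and therefore the lower right arrow is injective.

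*Step 3: $\alpha^{N-1}\ne0$ on $C_0$.* By Steps 1 and 2, $\alpha^{N-1}\ne0$ on $\mathcal B_U$. The map

$$
(\lambda,[z])\mapsto\big(\lambda,[(M(\lambda)+\epsilon I)_+z]\big)
$$

is well defined and continuous on $\mathcal B_U$, and it takes values in $C_\delta$. By (T1), $\alpha^{N-1}\ne0$ on $C_\delta$. This holds for every $\delta>0$.

The compact sets $C_\delta$ decrease to $C_0$ as $\delta\downarrow0$. Triangulate $Y$ so that $C_0$ and its subset $X$ are subcomplexes. Then $C_0$ is a deformation retract of an open neighbourhood, and this neighbourhood contains $C_\delta$ for small $\delta$. If $\alpha^{N-1}$ vanished on $C_0$, it would vanish on the neighbourhood and hence on $C_\delta$. So it does not vanish on $C_0$.

*Step 4: removal of the multipliers of large index.* Over $\lambda\in J_0\setminus P$ the index is at least $m$. The fibre of $C_0$ there is empty or is a projective space of dimension at most $N-m-1$. Hence

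$$
\dim(C_0\setminus X)\le(m-1)+(N-m-1)=N-2 .
$$

It follows that $H^{N-1}(C_0,X)=0$. The restriction $H^{N-1}(C_0)\to H^{N-1}(X)$ is therefore injective, and $\alpha^{N-1}\ne0$ on $X$. □

Background on the two-form results that this lemma extends can be found in [16, 17].
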